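# Inertial Block Proximal Linearised Minimisation Converges under Arbitrarily Slow Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wu, Cheng, Zeng, Schönlieb and Aviles-Rivero studied the global convergence of an inertial block proximal linearised minimisation algorithm (iBPLM) on a fixed Kurdyka–Łojasiewicz objective. We extend their theorem to objectives that change at every iteration. If the objective is jointly definable, in an o-minimal structure, in the unknown and the iteration counter, then every bounded sequence of iterates has finite length. The objectives need not decrease or converge, they may settle arbitrarily slowly, and the step sizes may vanish. In particular, the plug-and-play variant converges under definable schedules of noise levels, penalties and step sizes. Further perturbations of order $k^{-1-\nu}$ are allowed for every $\nu>0$, and an example shows that $\nu=0$ is not.

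## 1. Introduction

Variational image restoration often involves several unknowns at once. In the dictionary model of [1], an image $I$ is recovered from data $Y$ together with a dictionary $D$, coefficients $X$ and an auxiliary image $Z$:

$$
\min_{X,D,I,Z}\ \frac\eta2\|DX-I\|^2+\frac\beta2\|I-Z\|^2+\lambda_X\|X\|_0+\lambda_D\|D\|^2+\lambda_Z\phi(Z)+\frac{\lambda_I}2\|AI-Y\|^2. \tag{1.1}
$$

Here $A$ is the degradation operator, and the prior $\phi$ is accessed through a denoiser. Huang et al. [1] solve such problems by iBPLM and its plug-and-play version, PnP-iBPLM. Their main theorem asserts that bounded iterates converge when the objective has the Kurdyka–Łojasiewicz (KL) property.

That argument needs the same objective at every iteration. In practice, however, noise levels are lowered and penalties are raised during a run. Even a fixed denoiser $\mathrm{Prox}_\phi$, applied after a gradient step of size $\gamma^k$, corresponds to the changing regulariser $\phi/\gamma^k$. We therefore consider the family

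$$
F_t(x)=h_t(x_1,\dots,x_p)+\sum_{i=1}^p\theta_{i,t}(x_i),\qquad x_i\in\mathbb R^{n_i},\quad t\ge1, \tag{1.2}
$$

where $h_t$ is $C^1$ and each $\theta_{i,t}$ is proper and lower semicontinuous. Iteration $k$ makes one sweep on $F_k$.

A rapidly vanishing change can be treated as an error. A slow one, such as $F_t=F+R/\sqrt t$, cannot, because its accumulated force is infinite. In general there may also be no decreasing energy and no limit objective to which the KL inequality could be applied.

**Contributions.**

- We prove that bounded iBPLM sequences have finite length for every definable family (1.2), with no condition on the speed or direction of its variation (Theorem 3.5). To our knowledge this is new even for one-block gradient descent.
- We remove the restriction $C<\underline l/\bar l$ of [1]. For definable objectives, the fixed bounds on the descent coefficients become bounds relative to a scale that may tend to zero or infinity.
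- We establish a finite-length principle for time-dependent definable functions (Theorem 3.6). It replaces the KL argument and is the main new ingredient.
- We deduce convergence of PnP-iBPLM with annealed denoisers and variable steps (Theorem 3.11), and show that the exponent in its perturbation condition is sharp.

Section 2 discusses earlier work, and Section 3 contains the analysis. Section 4 gives applications and counterexamples, and Section 5 concludes.

## 2. Related Work

### 2.1 BCD-based Optimisation Algorithms

Whole-sequence convergence of non-convex block coordinate descent (BCD) is usually derived from sufficient decrease, a relative error bound and the KL inequality [2, 3]. Weights that interpolate between Jacobi and Gauss–Seidel updates appear in [4] for convex problems and in [1] for non-convex ones. General randomised schedules were treated recently in [5]. These analyses concern a fixed objective.

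### 2.2 Inertial Acceleration

Inertia is commonly handled by adding a kinetic term to the objective [6], and we do the same. The condition $C<\underline l/\bar l$ comes from [7, Theorem 8], where restarting is offered as an alternative. Ochs [8] allows the Lyapunov function to carry a varying parameter, provided that it still decreases along the iterates. Adaptive momentum is studied in [9].

### 2.3 Plug-and-Play (PnP) Algorithms

Suitable gradient-step denoisers are proximal maps [10, 11], so KL theory applies at a fixed noise level and step size. Practical schemes such as DPIR [12] decrease the noise level. Chan, Wang and Elgendy [13] prove fixed-point convergence for a varying noise level, but they increase the penalty geometrically whenever the residual fails to contract.

### 2.4 Time-dependent Objectives

Slow regularisation is well understood for convex problems; see, for example, [14]. For non-convex gradient systems, the classical results [15, 16] allow a forcing term $e$ with $\int_t^\infty\|e\|^2=O(t^{-1-\nu})$. Summable relative errors are treated in [17], and Tao [18] handles a variable-smoothing method by lifting it to a fixed potential.

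The closest result in spirit is that of Daniilidis and Drusvyatskiy [19]: bounded trajectories swept by a definable moving set have finite length. This corresponds to taking $F_t$ to be an indicator function, and (3.9) below is a discrete form of their idea. Lemma 3.7 is a parametric version of Kurdyka's curve-selection argument [20], written in terms of distances between sublevel sets as in [21]. Control functions of the objective value and a second variable also occur in [22].

| Work | Permitted change of the problem |
|---|---|
| [1, 3, 6, 7] | None |
| [15, 16, 17] | Rapidly vanishing perturbations of a fixed objective |
| [8, 18] | Changes absorbed into a decreasing lifted potential |
| [19] | A definable moving constraint, with no objective |
| This paper | Any definable change of objective and constraints |

*Table 1. Scope of whole-sequence convergence results for non-convex problems.*

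## 3. Proposed Method

**Notation.** We write $x_{<i}$, $x_{>i}$ and $x_{\ne i}$ for the corresponding groups of blocks, $d^k=x^k-x^{k-1}$, and $[a]_+=\max\{a,0\}$. The limiting subdifferential is $\partial$, and $\mathrm{Prox}_{\gamma f}(x)=\arg\min_y\{f(y)+\|y-x\|^2/(2\gamma)\}$. For non-empty sets, the excess

$$\operatorname{ex}(S,S')=\sup_{z\in S}\operatorname{dist}(z,S')$$

satisfies the triangle inequality. A function $\omega\ge0$, defined for large real $t$, is *summable* if its sum over all large integers is finite.

### 3.1 Inertial block proximal linearised minimisation algorithm

> **Algorithm 1 (iBPLM with a varying objective).** Choose $x^0=x^1$ and weights $w_{ij}\in[0,1]$ for $j<i$. For $k=1,2,\dots$ and $i=1,\dots,p$:
>
> 1. Put $x_j^{k,i}=(1-w_{ij})x_j^{k+1}+w_{ij}x_j^k$ for $j<i$, and $x_j^{k,i}=x_j^k$ for $j>i$.
> 2. Choose $\alpha_i^k\in[0,1)$ and $\gamma_i^k>0$, and put $\hat x_i^k=x_i^k+\alpha_i^kd_i^k$.
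> 3. Put $q_i^k=\nabla_ih_k(\hat x_i^k,x_{\ne i}^{k,i})+e_i^k$, where $e_i^k$ is an error.
> 4. Choose $x_i^{k+1}\in\mathrm{Prox}_{\gamma_i^k\theta_{i,k}}(\hat x_i^k-\gamma_i^kq_i^k)$.

We assume that the proximal points exist. With a fixed objective and no errors, this is the algorithm of [1].

**Definition 3.1 (KL function).** A proper lower semicontinuous function $F$ is a KL function if every $\bar x\in\operatorname{dom}\partial F$ admits $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ such that

$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$$

for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\eta$. Here $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$.

**Definition 3.2 (Definable family).** Fix an o-minimal structure on the real field [23]. A family $G_t:\mathbb R^m\to(-\infty,+\infty]$, $t\ge1$, is definable if $\{(t,z,v):G_t(z)\le v\}$ belongs to the structure.

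Semialgebraic families are definable in every such structure. The structure $\mathbb R_{\exp}$ [24] also contains real powers, logarithms, exponentials, and feed-forward networks with softplus, ELU or sigmoid activations.

First-order constructions, including suprema, limits and derivatives, preserve definability. We also use the following standard facts [23, Chapters 3, 6 and 7].

- **(O1)** A definable subset of $\mathbb R$ contains or avoids all large $t$, and a definable real function is eventually monotone. Hence $\|\zeta(t+1)-\zeta(t)\|$ is summable for every bounded definable curve $\zeta$.
- **(O2)** A definable family of non-empty sets has a definable selection.
- **(O3)** In a definable family of functions of one variable, each member is $C^1$ and monotone on the intervals left after deleting finitely many points. The number of these points is uniformly bounded.
- **(O4)** Given finitely many definable subsets of the $(t,v)$-plane and definable maps on them, there are $t_0$ and continuous definable functions $c_1<\dots<c_N$ on $(t_0,\infty)$ with the following property. Put $c_0=-\infty$ and $c_{N+1}=+\infty$. Each *band* $\{(t,v):t>t_0,\ c_j(t)<v<c_{j+1}(t)\}$ is contained in or disjoint from each subset, and each map is $C^1$ on the bands in its domain.

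We call $c_1,\dots,c_N$ the *edges*, and write $J_t$ for the section of a band $J$ at time $t$.

Let $L_i^k$ be a Lipschitz constant of $\nabla_ih_k(x_{<i}^{k+1},\cdot,x_{>i}^k)$. For $j<i$, let $L_{ij}^k\ge0$ be cross-Lipschitz constants, in the sense that

$$
\|\nabla_ih_k(\hat x_i^k,x_{\ne i}^{k,i})-\nabla_ih_k(x_{<i}^{k+1},\hat x_i^k,x_{>i}^k)\|\le\sum_{j<i}w_{ij}L_{ij}^k\|d_j^{k+1}\|.
$$

Define

$$
\chi_i^k=\sum_{j<i}w_{ij}L_{ij}^k+\sum_{j>i}w_{ji}L_{ji}^k,\qquad
\xi_i^k=\alpha_i^k\Big(\frac1{\gamma_i^k}+L_i^k\Big),\qquad
\delta_i^k=\frac1{\gamma_i^k}-L_i^k-\xi_i^k-\chi_i^k. \tag{3.1}
$$

For Gauss–Seidel updates, where all $w_{ij}=0$, these are the coefficients of [1]. For other weights, [1] uses only the diagonal constants $L_i^k$. Example 4.1 shows that a correction such as $\chi_i^k$ is necessary.

**Assumption 3.3.** There are a function $\mu:[1,\infty)\to(0,\infty)$ and constants $C\in(0,1)$ and $\underline l,\bar l>0$ such that:

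1. on each bounded set, the maps $\nabla h_k/\mu(k)$ have a common Lipschitz constant;
2. $\delta_i^k\ge2\underline l\,\mu(k)$ and $1/\gamma_i^k\le2\bar l\,\mu(k)$ for all $i,k$;
3. $\xi_i^{k+1}/\mu(k+1)\le C\,\delta_i^k/\mu(k)$ for all $i,k$.

With the coefficients (3.1), the hypotheses of the global convergence theorem in [1] imply this assumption for $\mu\equiv1$. Indeed, the surrogate assumption made there forces $\nabla h$ to be Lipschitz on bounded sets and $1/\gamma_i^k$ to be bounded. We require no relation between $C$ and $\underline l/\bar l$. For example, conditions 2 and 3 hold if, for some $c\in(0,1)$,

$$
L_i^k+\chi_i^k\le\mu(k),\qquad \gamma_i^k=\frac c{\mu(k)},\qquad \sup_{i,k}\alpha_i^k<\frac{1-c}{2+2c}. \tag{3.2}
$$

The usual descent inequality compares $x^{k+1}$ with $x^k$. Since $F_k(x^k)$ may now be infinite, we need an arbitrary comparison point. Put

$$
\tau=\frac{1-C}4,\qquad \varepsilon_k=\frac{\|e^k\|}{\mu(k)},\qquad r_k=\Big(\sum_i\frac{\delta_i^k}{2\mu(k)}\|d_i^{k+1}\|^2\Big)^{1/2},
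$$

so that $\underline l\|d^{k+1}\|^2\le r_k^2\le\bar l\|d^{k+1}\|^2$.

**Proposition 3.4.** *Let Assumption 3.3 hold, and let the iterates lie in a closed ball $\mathcal B$. There is $K>0$ such that, for all $k\ge2$ and $y\in\mathcal B$,*

$$
\frac{F_k(x^{k+1})}{\mu(k)}+(1-\tau)r_k^2\le\frac{F_k(y)}{\mu(k)}+(1-3\tau)r_{k-1}^2+K\big(\|y-x^k\|^2+\varepsilon_k^2\big), \tag{3.3}
$$

$$
\operatorname{dist}(0,\partial F_k(x^{k+1}))\le K\mu(k)(r_k+r_{k-1}+\varepsilon_k). \tag{3.4}
$$

*Proof.* By step 4, $x^{k+1}$ minimises $F_k+m$, where

$$
m(y)=\sum_i\Big(\langle q_i^k,y_i\rangle+\frac1{2\gamma_i^k}\|y_i-\hat x_i^k\|^2\Big)-h_k(y).
$$

The points $(\hat x_i^k,x_{\ne i}^{k,i})$ lie within $\|d^k\|+\|d^{k+1}\|$ of $x^k$, and hence in a fixed bounded set. Conditions 1 and 2 give a constant $K_0$ with

$$
\|\nabla m(y)\|\le K_0\mu(k)\big(\|y-x^k\|+r_{k-1}+r_k+\varepsilon_k\big),\qquad y\in\mathcal B. \tag{3.5}
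$$

Since $-\nabla m(x^{k+1})\in\partial F_k(x^{k+1})$, this proves (3.4).

Write $\bar q_i=\nabla_ih_k(x_{<i}^{k+1},x_i^k,x_{>i}^k)$. The descent lemma, applied one block at a time, gives

$$
m(x^k)-m(x^{k+1})\le\sum_i\Big(\langle\bar q_i-q_i^k,d_i^{k+1}\rangle-\frac12\Big(\frac1{\gamma_i^k}-L_i^k\Big)\|d_i^{k+1}\|^2+\frac{\alpha_i^k}{\gamma_i^k}\langle d_i^k,d_i^{k+1}\rangle\Big).
$$

Moreover,

$$\|\bar q_i-q_i^k\|\le\alpha_i^kL_i^k\|d_i^k\|+\sum_{j<i}w_{ij}L_{ij}^k\|d_j^{k+1}\|+\|e_i^k\|.$$

Using $2ab\le a^2+b^2$ and then condition 3, we obtain

$$
\begin{aligned}
m(x^k)-m(x^{k+1})&\le\sum_i\Big(\frac{\xi_i^k}2\|d_i^k\|^2-\frac{\delta_i^k}2\|d_i^{k+1}\|^2\Big)+\|e^k\|\|d^{k+1}\|\\
&\le\mu(k)\big(Cr_{k-1}^2-r_k^2+\underline l^{-1/2}\varepsilon_kr_k\big).
\end{aligned}
$$

Put $\rho=\|y-x^k\|$. We bound $m(y)-m(x^k)$ by (3.5) and use the minimality of $x^{k+1}$:

$$
\frac{F_k(x^{k+1})}{\mu(k)}+r_k^2\le\frac{F_k(y)}{\mu(k)}+Cr_{k-1}^2+K_0\rho(\rho+r_{k-1}+r_k+\varepsilon_k)+\underline l^{-1/2}\varepsilon_kr_k.
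$$

By Young's inequality, the last two terms are at most $\tau(r_k^2+r_{k-1}^2)+K(\rho^2+\varepsilon_k^2)$. Since $C+\tau=1-3\tau$, (3.3) follows. ∎

We can now state the main result. Case (a) is a routine strengthening of the theorem of [1]. Case (b) is the substantial extension.

**Theorem 3.5 (Global convergence).** *Let Assumption 3.3 hold, and let the sequence $\{x^k\}$ generated by Algorithm 1 be bounded. Suppose that either*

- *(a) $F_t\equiv F$ is a KL function, $\mu\equiv1$ and $e^k=0$; or*
- *(b) the family $F_t/\mu(t)$ is definable, and $\varepsilon_k=O(k^{-1-\nu})$ for some $\nu>0$.*

*Then the following hold.*

- *(i) $\sum_k\|x^{k+1}-x^k\|<\infty$, so $x^k$ converges to a point $x^*$.*
- *(ii) $\sum_k\operatorname{dist}(0,\partial F_k(x^{k+1}))/\mu(k)<\infty$.*
- *(iii) If $F_k/\mu(k)$ epi-converges to a proper function $\bar F$, then $0\in\partial\bar F(x^*)$. In particular, $0\in\partial F(x^*)$ in case (a).*

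The parameters $\alpha_i^k,\gamma_i^k$ and the choices of proximal points need not be definable. The proof rests on the following principle, which assumes no continuity in either variable.

**Theorem 3.6 (Finite length for a varying function).** *Let $G_t$ be a definable family, $\mathcal K$ a compact definable set, and $b>0$. Suppose that $z^k\in\mathcal K$ and $G_k(z^k)<\infty$ for $k\ge1$, and that numbers $\ell_k\ge0$ satisfy*

$$
G_k(z^k)+\ell_k^2\le G_k(z)+b\|z-z^{k-1}\|^2\qquad(z\in\mathcal K,\ k\ge2). \tag{3.6}
$$

*Then $\sum_k\ell_k<\infty$.*

We prove this in the plane of time and function value. We shall cut that plane into finitely many bands and construct one bounded potential for each band and each edge. Every $\ell_k$ will be controlled by the variation of one of these potentials.

Set

$$
S_t(v)=\{z\in\mathcal K:G_t(z)\le v\},\qquad \Omega=\{(t,v):S_t(v)\ne\emptyset\}.
$$

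Let $R_t$ be the set of pairs $(v,u)\in\mathbb R^2$ such that $(t,v)\in\Omega$ and

$$
u\le w+b\operatorname{ex}(S_t(v),S_{t+1}(w))^2\quad\text{whenever }(t+1,w)\in\Omega. \tag{3.7}
$$

These sets form a definable family. Put $v_k=G_k(z^k)$ and $u_k=v_k+\ell_k^2$. Taking the infimum in (3.6) over $z\in S_k(w)$ shows that

$$
(v_{k-1},u_k)\in R_{k-1}. \tag{3.8}
$$

In particular, $R_t\neq\emptyset$ for all large real $t$, by (O1).

We shall use the following observation twice. If $v(t)$ is definable and $(t,v(t))\in\Omega$ for large $t$, then

$$
\eta_v(t):=\operatorname{ex}\big(S_t(v(t)),S_{t+1}(v(t+1))\big)\quad\text{is summable.} \tag{3.9}
$$

Indeed, (O2) gives a definable $z(t)\in S_t(v(t))$ whose distance from $S_{t+1}(v(t+1))$ is at least $\eta_v(t)/2$. The latter set contains $z(t+1)$. Hence $\eta_v(t)\le2\|z(t+1)-z(t)\|$, and (O1) applies.

**Lemma 3.7.** *There is a decomposition into bands such that every band $J$ meeting $\Omega$ is contained in $\Omega$ and carries a bounded definable $C^1$ function $P$, with $\partial_vP\ge0$ and*

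$$
\operatorname{ex}(S_t(v),S_t(w))\le[P_t(v)-P_t(w)]_+\qquad(v,w\in J_t). \tag{3.10}
$$

*Proof.* For $z\in\mathcal K$ and $v$ in the interior of the section $\Omega_t$, put

$$
f(t,v,z)=\operatorname{dist}(z,S_t(v)),\qquad
\lambda(t,v,z)=\limsup_{w\to v}\frac{|f(t,w,z)-f(t,v,z)|}{|w-v|},
$$

and let $\bar\lambda(t,v)=\sup_{z\in\mathcal K}\lambda(t,v,z)\in[0,\infty]$. The function $f$ is bounded and 1-Lipschitz in $z$. Given a curve $z(v)$ in $\mathcal K$, set $\zeta(v)=(z(v),f(t,v,z(v)))$. Wherever $\zeta$ is differentiable, the Lipschitz bound gives

$$
\lambda(t,v,z(v))\le\|\partial_v\zeta(v)\|_1. \tag{3.11}
$$

For fixed $t$, the function $\bar\lambda(t,\cdot)$ cannot be infinite on an interval $[a,a']$ with $a<a'$. Otherwise (O2) gives a definable $z(M,v)$ with $\lambda(t,v,z(M,v))\ge M$ for all $M>0$ and $v\in[a,a']$. By (3.11), the associated curves satisfy

$$\int_a^{a'}\|\partial_v\zeta(M,v)\|_1\,dv\ge M(a'-a).$$

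But these curves are uniformly bounded, so (O3) bounds the integrals independently of $M$. This is a contradiction.

By (O4), we may therefore assume that each band meeting $\Omega$ lies in $\Omega$ and that $\bar\lambda$ is finite on it. On such a band, choose a definable $z(t,v)$ with $\lambda(t,v,z(t,v))\ge\bar\lambda(t,v)/2$. Refine the decomposition so that the associated map $\zeta(t,v)$ is $C^1$ and each $\partial_v\zeta_j$ has a constant sign $s_j\in\{-1,0,1\}$. Then $P=2\sum_js_j\zeta_j$ is bounded and definable, and $\partial_vP\ge\bar\lambda$ by (3.11).

For fixed $t$ and $z$, the function $f(t,\cdot,z)$ is continuous on $J_t$, since $\lambda$ is finite. It is also piecewise $C^1$, with derivative bounded in absolute value by $\partial_vP$. Thus, for $w\le v$ in $J_t$ and $z\in S_t(v)$,

$$\operatorname{dist}(z,S_t(w))=f(t,w,z)-f(t,v,z)\le P_t(v)-P_t(w).$$

For $w\ge v$ the excess is zero. ∎

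The next lemma compares consecutive times, with an error that is uniform in the levels.

**Lemma 3.8.** *There is a positive, definable, summable function $\omega$ such that, for every band $J\subset\Omega$ and all large $t$,*

$$
\operatorname{ex}(S_t(v),S_{t+1}(w))\le\omega(t+1)+[P_t(v)-P_{t+1}(w)]_+\qquad(v\in J_t,\ w\in J_{t+1}). \tag{3.12}
$$

*Proof.* Fix $J$ and consider the bounded definable function

$$
\omega_J(t)=\sup_{v\in J_t,\ w\in J_{t+1}}\Big[\operatorname{ex}(S_t(v),S_{t+1}(w))-[P_t(v)-P_{t+1}(w)]_+\Big]_+.
$$

Choose definable $v(t)\in J_t$ and $w(t)\in J_{t+1}$ attaining at least half of this supremum. Since $v(t+1)\in J_{t+1}$, the triangle inequality and (3.10) give

$$
\operatorname{ex}\big(S_t(v(t)),S_{t+1}(w(t))\big)\le\eta_v(t)+[P_{t+1}(v(t+1))-P_{t+1}(w(t))]_+.
$$

Consequently,

$$\tfrac12\omega_J(t)\le\eta_v(t)+|P_{t+1}(v(t+1))-P_t(v(t))|.$$

This is summable by (3.9) and (O1). Take $\omega(t+1)=t^{-2}+\sum_J\omega_J(t)$. ∎

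Keeping $P$ and $\omega$ fixed, refine the decomposition once more, so that each band $J\subset\Omega$ has one of the two types below. Inequality (3.12) remains valid on the smaller bands. Let $c^-$ and $c^+$ denote the lower and upper ends of $J$.

- **Steep band:** $\partial_vP\le1/\omega$ on $J$. Put $\Psi_t^J(v)=P_t(v)$.
- **Flat band:** $\partial_vP>1/\omega$ on $J$. Since $P$ is bounded, $c^\pm$ are finite and $(c^+-c^-)/\omega$ is bounded. Put $\Psi_t^J(v)=(v-c^-(t))/\omega(t)$.

Extend $\Psi_t^J$ continuously to $\mathbb R$ by a constant on each side of $J_t$. In both cases,

$$
0\le\partial_v\Psi^J\le\min\{\partial_vP,\,1/\omega\}\quad\text{on }J. \tag{3.13}
$$

In particular, $\Psi_t^J$ is $1/\omega(t)$-Lipschitz on $\mathbb R$.

For each edge $c$, put

$$
\Psi_t^c(v)=H(v-c(t)),\qquad H(s)=\operatorname{sign}(s)\min\{\sqrt{|s|},\bar\ell\},\qquad\bar\ell=\sqrt b\,\operatorname{diam}\mathcal K.
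$$

We have defined finitely many *potentials* $\Psi^J$ and $\Psi^c$. Each is bounded, definable and non-decreasing in $v$.

**Lemma 3.9.** *For each potential $\Psi$, the function*

$$\epsilon_\Psi(t)=\sup_{(v,u)\in R_t}[\Psi_{t+1}(u)-\Psi_t(v)]_+$$

*is summable.*

*Proof.* By (O2), some definable selection $(v(t),u(t))\in R_t$ attains at least half of the supremum. It therefore suffices to show that $[\Psi_{t+1}(u(t))-\Psi_t(v(t))]_+$ is summable for every definable selection.

Write $\bar v=v(t+1)$. By (O1), $|\Psi_{t+1}(\bar v)-\Psi_t(v(t))|$ is summable. So it is enough to bound $\Psi_{t+1}(u(t))-\Psi_{t+1}(\bar v)$ above by a summable function.

Suppose first that $\Psi=\Psi^c$. Taking $w=\bar v$ in (3.7) gives $u(t)\le\bar v+b\eta_v(t)^2$. Since $H(s+a)-H(s)\le\sqrt{2a}$ for $a\ge0$,

$$\Psi_{t+1}(u(t))-\Psi_{t+1}(\bar v)\le\sqrt{2b}\,\eta_v(t),$$

which is summable by (3.9).

Now let $\Psi=\Psi^J$. By (O1), one of the following cases holds for all large $t$.

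*Case 1: $v(t)\ge c^+(t)$.* Then $\Psi_{t+1}(\bar v)=\sup\Psi_{t+1}$, and the difference is non-positive.

*Case 2: $v(t)\in J_t$.* The function $\pi(t)=[P_t(v(t))-P_{t+1}(\bar v)]_+$ is summable by (O1). We claim that

$$
\Psi_{t+1}(u(t))-\Psi_{t+1}(\bar v)\le\pi(t)+b\,\omega(t+1). \tag{3.14}
$$

Suppose that some $w\in J_{t+1}$ with $w\ge\bar v$ satisfies $P_{t+1}(w)=P_{t+1}(\bar v)+\pi(t)$. Then $P_{t+1}(w)\ge P_t(v(t))$, so (3.7) and (3.12) give $u(t)\le w+b\,\omega(t+1)^2$. The two bounds in (3.13) now yield

$$
\Psi_{t+1}(u(t))\le\Psi_{t+1}(w)+b\,\omega(t+1)\le\Psi_{t+1}(\bar v)+\pi(t)+b\,\omega(t+1).
$$

If there is no such $w$, continuity gives $P_{t+1}<P_{t+1}(\bar v)+\pi(t)$ throughout $J_{t+1}\cap[\bar v,\infty)$. By (3.13), $\sup\Psi_{t+1}\le\Psi_{t+1}(\bar v)+\pi(t)$, and (3.14) holds again.

*Case 3: $v(t)\le c^-(t)$.* Here $\Psi_t(v(t))=\inf_{J_t}\Psi_t$. Choose a definable $\tilde v(t)\in J_t$ with $\Psi_t(\tilde v(t))\le\Psi_t(v(t))+t^{-2}$. Increasing $v$ only weakens (3.7), so $(\tilde v(t),u(t))\in R_t$. By Case 2, $[\Psi_{t+1}(u(t))-\Psi_t(\tilde v(t))]_+$ is summable. Adding $t^{-2}$ gives the conclusion for $v$. ∎

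*Proof of Theorem 3.6.* Fix a potential $\Psi$ and consider, for large $k$, the bounded sequence

$$\dots,\ \Psi_{k-1}(v_{k-1}),\ \Psi_k(u_k),\ \Psi_k(v_k),\ \Psi_{k+1}(u_{k+1}),\ \dots$$

By (3.8), the step from $\Psi_{k-1}(v_{k-1})$ to $\Psi_k(u_k)$ rises by at most $\epsilon_\Psi(k-1)$. The next step does not rise, because $v_k\le u_k$. By Lemma 3.9 the total rise is finite, and so the total variation is finite. Thus $\sum_k\Delta_k<\infty$, where

$$
\Delta_k=\sum_\Psi\Big(|\Psi_{k-1}(v_{k-1})-\Psi_k(u_k)|+|\Psi_k(u_k)-\Psi_k(v_k)|\Big).
$$

The three points $(k-1,v_{k-1})$, $(k,u_k)$ and $(k,v_k)$ belong to $\Omega$. For large $k$ there are three possibilities.

*They lie in one flat band.* Then $\ell_k^2/\omega(k)=\Psi_k^J(u_k)-\Psi_k^J(v_k)\le\Delta_k$, so $\ell_k\le\omega(k)+\Delta_k$.

*They lie in one steep band.* Use (3.8) with $w=v_k$, followed by (3.12). Since $\Psi^J=P$ on the band,

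$$\ell_k\le\sqrt b\,\operatorname{ex}(S_{k-1}(v_{k-1}),S_k(v_k))\le\sqrt b\,(\omega(k)+\Delta_k).$$

*They do not lie in one band.* Then there is an edge $c$ with at least one of the points on or above it, and at least one on or below it. Zero therefore lies between the least and the greatest of the three values of $\Psi^c$, so each has absolute value at most $\Delta_k$. Taking $z=z^k$ in (3.6) gives $\ell_k\le\bar\ell$. Also,

$$\ell_k=\sqrt{u_k-v_k}\le\sqrt{|u_k-c(k)|}+\sqrt{|v_k-c(k)|}.$$

Together these bounds give $\ell_k\le|\Psi_k^c(u_k)|+|\Psi_k^c(v_k)|\le2\Delta_k$.

In every case $\ell_k\le(2+\sqrt b)(\omega(k)+\Delta_k)$, which is summable. ∎

We return to the algorithm.

*Proof of Theorem 3.5.* Choose a closed ball $\mathcal B$ whose interior contains the closure of the iterates.

*Assertion (i), case (b).* After decreasing $\nu$, we may assume that it is rational. Define

$$
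G_t(x,r,s)=\begin{cases}F_t(x)/\mu(t)+(1-2\tau)r^2,&s=t^{-\nu},\\+\infty,&\text{otherwise}.\end{cases}
$$

This family is definable. Put

$$z^k=(x^{k+1},r_k,k^{-\nu}),\qquad \ell_k=\sqrt\tau\,r_k,\qquad \mathcal K=\mathcal B\times[0,\textstyle\sup_kr_k]\times[0,1].$$

Each $G_k(z^k)$ is finite. For every $r$, Young's inequality gives

$$(1-3\tau)r_{k-1}^2\le(1-2\tau)r^2+\tau^{-1}(r-r_{k-1})^2.$$

If $z=(y,r,s)\in\mathcal K$ and $G_k(z)<\infty$, then $s=k^{-\nu}$. Hence

$$\|z-z^{k-1}\|\ge(k-1)^{-\nu}-k^{-\nu}\ge\nu k^{-1-\nu},$$

and $\varepsilon_k$ is at most a fixed multiple of $\|z-z^{k-1}\|$. Substituting these two estimates into (3.3) gives (3.6) for some $b>0$. Theorem 3.6 yields $\sum_kr_k<\infty$, which proves (i).

*Assertion (i), case (a).* We adapt the standard argument of [2, 3]. Put $E_k=F(x^{k+1})+(1-2\tau)r_k^2$ and $s_k=r_k+r_{k-1}$. Taking $y=x^k$ in (3.3) gives

$$E_{k-1}-E_k\ge\tfrac\tau2s_k^2.$$

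Since $F$ is bounded below on $\mathcal B$, we have $E_k\downarrow F^*\in\mathbb R$ and $s_k\to0$. For any cluster point $\bar x$, lower semicontinuity and (3.3) give

$$F(\bar x)\le F^*\le F(y)+K\|y-\bar x\|^2\qquad(y\in\mathcal B).$$

Thus all cluster points are critical and have value $F^*$. By the uniformised KL property [3, Lemma 6], a single $\varphi$ satisfies the KL inequality at every $x^{k+1}$ with $k$ large and $F(x^{k+1})>F^*$.

If $a_k:=E_k-F^*$ vanishes for some $k$, the sequence is eventually constant. Otherwise put $\tilde\varphi(a)=2\varphi(a/2)+2\sqrt a$. When $F(x^{k+1})-F^*\ge a_k/2$, concavity, the KL inequality and (3.4) give $Ks_k\varphi'(a_k/2)\ge1$. In the opposite case, $s_k^2\ge a_k/2$. Hence $s_k\tilde\varphi'(a_k)\ge\kappa$ for some $\kappa>0$ and all large $k$. By concavity,

$$
\tilde\varphi(a_k)-\tilde\varphi(a_{k+1})\ge\frac{\kappa\tau}2\frac{s_{k+1}^2}{s_k}\ge\frac{\kappa\tau}2(2s_{k+1}-s_k).
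$$

Summation gives $\sum_ks_k<\infty$.

*Assertions (ii) and (iii).* Assertion (ii) follows from (3.4). For (iii), enlarge $\mathcal B$ so that its interior meets $\operatorname{dom}\bar F$. For $y$ in that interior, epi-convergence gives $y^k\to y$ with $\limsup F_k(y^k)/\mu(k)\le\bar F(y)$. Inserting $y^k$ into (3.3), we obtain

$$\bar F(x^*)\le\liminf_k\frac{F_k(x^{k+1})}{\mu(k)}\le\bar F(y)+K\|y-x^*\|^2.$$

Thus $\bar F(x^*)$ is finite and $x^*$ locally minimises $\bar F+K\|\cdot-x^*\|^2$. Therefore $0\in\partial\bar F(x^*)$. ∎

Assertion (ii) also gives a rate:

$$\min_{k\le N}\operatorname{dist}(0,\partial F_k(x^{k+1}))=O\Big(1\Big/\sum_{k\le N}\mu(k)^{-1}\Big).$$

For constant $\mu$, summing over $N/2\le k\le N$ improves this to $o(1/N)$, however slowly the objective settles.

### 3.2 Plug-and-Play iBPLM Algorithm

Let $\mathcal D_{i,\sigma}=\mathrm{Id}-\nabla g_{i,\sigma}$ be gradient-step denoisers indexed by the noise level $\sigma$.

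> **Algorithm 2 (Annealed PnP-iBPLM).** Run Algorithm 1 with $e^k=0$, and in any chosen set of blocks replace step 4 by
> $$x_i^{k+1}=\mathcal D_{i,\sigma_i(k)}(\hat x_i^k-\gamma_i^kq_i^k).$$

We recall the proximal description of these denoisers.

**Proposition 3.10 ([10, 11]).** *Let $g$ be differentiable and let $\psi=\frac12\|\cdot\|^2-g$ be convex. Then $\mathrm{Id}-\nabla g=\mathrm{Prox}_\phi$ for the proper lower semicontinuous function $\phi=\psi^*-\frac12\|\cdot\|^2$.*

*Proof.* Minimising $\phi(x)+\frac12\|x-z\|^2$ amounts to minimising $\psi^*(x)-\langle z,x\rangle$. The unique solution is $\nabla\psi(z)$. ∎

The convexity hypothesis holds when $\nabla g$ is $L$-Lipschitz with $L<1$, as assumed in [1].

**Theorem 3.11.** *Suppose that each $g_{i,\sigma}$ satisfies the hypothesis of Proposition 3.10. Suppose also that the maps $(\sigma,z)\mapsto g_{i,\sigma}(z)$, the family $h_t$, the remaining regularisers, the scale $\mu$, and the schedules $\sigma_i(t)$ and $\gamma_i(t)>0$ are definable in one o-minimal structure. Let Assumption 3.3 hold for the steps $\gamma_i(k)$, and let Algorithm 2 generate a bounded sequence.*

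- *(i) If $\gamma_i^k=\gamma_i(k)$, the sequence has finite length and converges to a point $x^*$.*
- *(ii) If $\|\nabla h_k(0)\|=O(\mu(k))$, the same holds when the denoised blocks use any steps $\gamma_i^k=\gamma_i(k)(1+O(k^{-1-\nu}))$ with $\nu>0$.*
- *(iii) In either case, suppose that $\gamma_i(k)\to\bar\gamma_i\in[0,\infty)$, and that $\nabla h_k\to\nabla\bar h$ and $\mathcal D_{i,\sigma_i(k)}\to\bar{\mathcal D}_i$ locally uniformly. Then $x_i^*=\bar{\mathcal D}_i(x_i^*-\bar\gamma_i\nabla_i\bar h(x^*))$.*

*Proof.* Let $\phi_{i,\sigma}$ be given by Proposition 3.10. Conjugation preserves definability, so $\theta_{i,t}=\phi_{i,\sigma_i(t)}/\gamma_i(t)$ is a definable family. With these regularisers, Algorithm 2 is Algorithm 1 with steps $\gamma_i(k)$ and errors

$$e_i^k=\Big(\frac{\gamma_i^k}{\gamma_i(k)}-1\Big)\nabla_ih_k(\hat x_i^k,x_{\ne i}^{k,i}).$$

These errors vanish in (i). In (ii), Assumption 3.3 makes $\nabla h_k/\mu(k)$ uniformly bounded on bounded sets, so $\varepsilon_k=O(k^{-1-\nu})$. Theorem 3.5(b) applies in both cases. Passing to the limit in the denoising step proves (iii). ∎

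## 4. Examples

The examples below are analytical; no numerical experiments are reported.

### 4.1 iBPLM for Image Denoising

Take $h(D,X)=\frac12\|DX-Y\|^2$, restrict $D$ and $X$ to compact boxes, and add $\lambda(t)\|X\|_0$ with $\lambda(t)=\lambda_\infty+1/\log(1+t)$ and $\lambda_\infty\ge0$. The iterates are automatically bounded, and (3.2) can be met with constant $\mu$. The objectives converge uniformly on their common domain. By Theorem 3.5, the dictionaries and coefficients converge to a critical point of the model with weight $\lambda_\infty$. This holds although $\sum_k(\lambda(k)-\lambda_\infty)^a$ diverges for every $a>0$.

The next example explains the cross terms in (3.1).

**Example 4.1.** Let $h(x_1,x_2)=2x_1x_2$, and let both regularisers be the indicator of $[-1,1]$. Take $w_{21}=1$, $\alpha_i^k=0$ and $\gamma_i^k=1$. Since $L_i^k=0$, the coefficients of [1] are $\xi_i^k=0$ and $\delta_i^k=1$, and they satisfy the parameter conditions stated there. Yet the iterates starting at $(1,1)$ alternate between $(1,1)$ and $(-1,-1)$. Formula (3.1) gives $\chi_i^k=2$ and excludes this choice.

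### 4.2 PnP-iBPLM for Image Restoration

In (1.1), restrict $D$ and $X$ to compact boxes, and let $h_t$ consist of the first two terms with $\beta(t)=\beta_0t^s$, where $0<s\le1$. Use Gauss–Seidel updates. Treat $Z$ with a denoiser satisfying the hypotheses of Theorem 3.11, at noise level $\sigma(t)=\sigma_0t^{-s/2}$.

All block Lipschitz constants are $O(\beta(k))$, so (3.2) can be met with $\mu$ a multiple of $\beta$. Every bounded run then converges. The steps are not summable, and Theorem 3.5(ii) gives $\liminf_k\operatorname{dist}(0,\partial F_k(x^{k+1}))=0$.

Finally, the perturbation exponent cannot be lowered.

**Example 4.2.** Choose a semialgebraic $C^2$ function $\varrho:\mathbb R\to\mathbb R$ that is bounded below, satisfies $|\varrho''|\le1/4$, and equals $x$ for $x\ge-3$. Take one block with $h(x)=\varrho(x)$, $g(x)=\varrho(-x)$ and no inertia. Then $\mathcal D(z)=z+1$ for $z\le3$. Put

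$$x^k=\tfrac12\sin(\log k),\qquad\gamma^k=1-(x^{k+1}-x^k).$$

We have $|\gamma^k-1|\le1/(2k)$ and $x^{k+1}=\mathcal D(x^k-\gamma^kh'(x^k))$. Assumption 3.3 holds with $\mu\equiv1$, both for these steps and for the constant step $1$. The iterates are bounded but do not converge.

Thus Theorems 3.5(b) and 3.11(ii) fail for $\nu=0$. The example also shows that the PnP theorem of [1] needs an additional hypothesis when the steps vary, even if they converge.

## 5. Conclusion

Bounded iBPLM sequences have finite length whenever the objective varies definably and the usual parameter conditions hold on a common scale. This covers slowly vanishing regularisers, growing penalties, moving constraints and annealed deep denoisers. Since Theorem 3.6 uses only the comparison inequality (3.6), it applies to any other method that satisfies that inequality. Boundedness remains a hypothesis, as in [1], and schedules of objectives chosen adaptively from the iterates are not covered.
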